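# The Gain over Regression in Learning Near-optimal Treatments from Many Strata: an Exact Exponent for Three Treatments and Its 1/k Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-optimal treatment recommendation lists every treatment whose mean outcome is within a factor $c>1$ of the best. Classification-based methods try to learn such lists without estimating the mean outcomes. We determine how much any method can gain in this way. Consider a uniformly randomized trial with $n$ patients, $k$ treatments, outcomes in $[1,B]$ with $B>c$, and $N\le n$ equally likely strata. Suppose that the optimal recommendation is one of $2^V$ known candidates, and let $\Lambda=\ln(N/V)$ be large. For fixed $k$, regression has regret $O(\sqrt{N/n})$, and for $k=2$ the candidates reduce this to $O(\sqrt{V/n})$. For $k=3$ we prove that the minimax regret, for the worst class of candidates, is
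$$\sqrt{N/n}\,\exp\{-\sqrt\Lambda+O(\Lambda^{1/3})\}.$$
For $3\le k\le\Lambda$, the term $\sqrt\Lambda$ is replaced by between $1/9$ and $2$ times $\sqrt\Lambda/(k-1)$, up to explicit error terms. Thus about $\sqrt\Lambda/\ln\Lambda$ treatments already leave at most a polylogarithmic gain. The lower bound uses a Monge–Ampère inequality for amoebas of plane curves. The matching estimator for $k=3$ uses a resultant of Chebyshev polynomials.

## 1 Introduction

An individualized treatment recommendation (ITR) assigns a treatment according to a patient's covariates. It can be estimated by fitting the mean outcome under each treatment and comparing the fits (Qian and Murphy, 2011), or by solving a weighted classification problem (Zhao et al., 2012). The second route is attractive because its regret depends on the complexity of the candidate rules, however complicated the mean outcomes are (Kitagawa and Tetenov, 2018).

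Meng et al. (2020) introduced alternative individualized treatment recommendations (A-ITRs), which list all treatments within a factor $c$ of the best. They proposed a regression baseline and two classification-based estimators, one of which uses the bent loss of Zhang et al. (2018). They argue that the latter methods need to be accurate only near the decision boundaries. Their theory gives Fisher consistency and upper bounds on an excess surrogate risk. More recently, Fuentes-Vicente et al. (2026) studied coverage and evaluation of set-valued policies. These results do not say how far the regression rate can be improved when the optimal A-ITR is simple and the mean outcomes are not.

We answer this question for a randomized trial with $N$ equally likely strata. Suppose, for instance, that all patients are known to have the same optimal list. With two treatments, this knowledge improves the regression rate by a factor $\sqrt N$. With three treatments, the best possible factor is $\exp\{(1+o(1))\sqrt{\ln N}\}$. For each fixed $k\ge3$, its logarithm is asymptotically within absolute constant factors of $\sqrt{\ln N}/k$. Our bounds also allow $k$ to grow, up to $\ln N$ in this example.

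Two lines of earlier work are close in technique. The first uses the duality between polynomials and moment-matching priors to estimate nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016) and to test shape constraints (Juditsky and Nemirovski, 2002). We borrow this duality, together with Poisson sampling and the use of a pilot sample. The second represents intersections of halfspaces by signs of polynomials. Beigel et al. (1995) built such polynomials from the rational functions of Newman (1964). Sherstov (2013) showed that their degree is optimal up to a constant factor for two majorities. For longer conjunctions, his characterization is tight up to factors polynomial in their length.

In our problem such factors would enter an exponent, so we need sharper estimates. We obtain them from a theorem of Passare and Rullgård (2004) and from two explicit constructions.

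Section 2 reviews A-ITRs and the facts about polynomials that we use. Section 3 reduces the problem to polynomials and defines the estimator. Section 4 states the minimax bounds, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Background

### 2.1 Near-optimal Treatment Recommendations

We observe $n$ independent copies of $(X,A,Y)$, where $X$ is the covariate, $A\in\{1,\dots,k\}$ is the treatment, and smaller outcomes $Y$ are better. Let $\mu_j(x)=\mathbb E(Y\mid X=x,A=j)$ and $\mu_{(1)}=\min_j\mu_j$. An A-ITR $\phi$ maps covariates to nonempty sets of treatments. For a given $c>1$, the optimal A-ITR is
$$\phi^*(x)=\{j:\mu_j(x)\le c\mu_{(1)}(x)\}.$$
We charge each wrong inclusion or exclusion by its distance from the threshold. The *regret* of $\phi$ is
$$\mathcal R(\phi)=\sum_{j=1}^k\mathbb E\Big[\,|c\mu_{(1)}(X)-\mu_j(X)|\;\mathbf 1\{j\in\phi(X)\triangle\phi^*(X)\}\Big].$$

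**Remark.** This regret is controlled by the bent hinge loss $\ell(u)=(1+u)_++(c-1)u_+$ of Meng et al. (2020). Their angle margins $u_j$ sum to zero, so the conditional risk equals $\sum_j\{\mu_j\ell(u_j)-c\mu_{(1)}u_j\}$. The $j$th term has slope $\mu_j-c\mu_{(1)}$ on $[-1,0]$ and is minimized at an endpoint of that interval. The term of a best treatment is constant on $[0,\infty)$, so all terms can be minimized at once. Hence the list $\{j:u_j\ge-1/2\}$ has regret at most twice the excess $\ell$-risk.

### 2.2 Polynomials and Amoebas

For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients. Let $\|G\|_\infty\le\|G\|_1$ be its maximum modulus on the complex unit polydisc. Write $G_t(z)=G(e^{-t}z)$. Degree always means total degree.

In the rest of this subsection, $G$ is a nonzero polynomial in two variables of degree at most $D$, where $D\ge1$. For every fixed real square $I$,
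$$\|G\|_1\le C_I^D\int_I|G|.\tag{1}$$
For $I=[0,1]^2$, expand $G$ in products of shifted Legendre polynomials. The $j$th of these is bounded by $1$ on $[0,1]$, has squared $L^2$ norm $1/(2j+1)$, and has coefficient norm at most $6^j$. Other squares follow by an affine substitution. We write $C_0\ge1$ for the constant of $[0,1]^2$.

Define $\overline G(x,y)=\int_0^1\!\int_0^1G(sx,ty)\,ds\,dt$. This operation divides the coefficient of $x^iy^j$ by $(i+1)(j+1)$. If $G\ge0$ on $[0,1]^2$, then (1) gives
$$\overline G(x,y)\ge C_0^{-D}\,\|G(x\,\cdot,y\,\cdot)\|_1\qquad(0\le x,y\le1).\tag{2}$$

The *Ronkin function* $\mathcal N_G(u,v)$ is the average of $\ln|G|$ over the torus $|x|=e^u$, $|y|=e^v$. It is finite, convex and nondecreasing in each variable. Mahler (1962) showed that
$$\exp\mathcal N_G(0,0)\le\|G\|_1\le4^D\exp\mathcal N_G(0,0).\tag{3}$$
The *amoeba* of $G$ is the set of $(u,v)$ whose torus contains a zero of $G$. We use the following result, also stated as Corollary 2 in Mikhalkin and Rullgård (2001).

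**Theorem (Passare and Rullgård, 2004).** *The amoeba has finite area. For every Borel subset $\Omega$ of the amoeba, the subgradients of $\mathcal N_G$ at points of $\Omega$ form a set of area at least $\pi^{-2}\operatorname{area}(\Omega)$.*

## 3 Methodology

### 3.1 Minimax Framework

**Assumption 1.** The covariate $X$ is uniform on $\{1,\dots,N\}$. The treatment is uniform on $\{1,\dots,k\}$ and independent of $X$ and of the potential outcomes. The outcome satisfies $1\le Y\le B$, where $1<c<B$ are fixed.

If $c\ge B$, every treatment is near-optimal, so the last inequality excludes only a trivial case. For a known class $\Phi$ of A-ITRs, define
$$\mathcal R^*(\Phi)=\inf_{\hat\phi}\ \sup_{P:\ \phi^*\in\Phi}\mathbb E\,\mathcal R(\hat\phi).$$
The supremum is over distributions satisfying Assumption 1. The estimator may be randomized and need not belong to $\Phi$. For an integer $V\ge1$, put
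$$\rho=N/V,\qquad\Lambda=\ln\rho,\qquad r=k-1,\qquad h=\sqrt\Lambda/r.$$

**Assumption 2.** We have $n\ge N$ and $3\le k\le\Lambda$, and $\rho$ exceeds a constant depending only on $c$ and $B$.

Fix a treatment $j$ and let
$$g(x)=\big(c\mu_i(x)-\mu_j(x)\big)_{i\ne j}\in\mathbb R^r,\qquad m(x)=\min_ig_i(x).$$
Then $j\in\phi^*(x)$ exactly when $m(x)\ge0$, and $|c\mu_{(1)}-\mu_j|\le|m|$. The vector $Z$ with coordinates $Z_i=kY(c\mathbf 1\{A=i\}-\mathbf 1\{A=j\})$ has conditional mean $g(X)$. Let $\mathcal S$ be the family of sets $\{x:j\in\phi(x)\}$ with $\phi\in\Phi$.

When $k=2$, the variable $Z$ is a scalar. We can then maximize the sample mean of $Z\mathbf 1\{X\in S\}$ over $S\in\mathcal S$. If $|\Phi|\le2^V$, Hoeffding's inequality gives regret $O(\sqrt{V/n})$.

When $k\ge3$, averaging over strata fails. The vectors $(2,-1)$ and $(-1,2)$ both exclude $j$, but their average includes it. We therefore average a nonlinear function of $g$.

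### 3.2 Separating Polynomials

Let $Q_+=[0,1]^r$ and $Q_-=\{\theta\in[-1,1]^r:\min_i\theta_i\le0\}$. A real polynomial $F$ is *admissible* if $F\ge-1$ on $Q_+$ and $F\le1$ on $Q_-$. For $0<\epsilon<1$, it is an *$\epsilon$-separator* if
$$F\le0\text{ on }Q_-,\qquad F\ge-1\text{ on }Q_+,\qquad F\ge\epsilon^{-2}\text{ on }[\epsilon,1]^r.$$
The norm of a separator governs the variance of our estimator, and $\epsilon$ governs its resolution. The first proposition limits the resolution available at a given norm. All constants in this subsection are absolute.

**Proposition 1.** *Let $r\ge2$, $L\ge2$ and $a=2\sqrt{2L}/r$. If $F$ is admissible and $\|F\|_\infty\le e^L$, then*
$$\|F_t\|_\infty\le C\qquad\text{for }t=a+C(a^{2/3}+\ln L).$$

For $r=2$, a separator with $\epsilon=e^{-T}$ must therefore have norm at least $\exp\{(1/2-o(1))T^2\}$. The constant $1/2$ is attained.

**Proposition 2.** *Let $r=2$ and let $T$ be large. For $\epsilon=\exp(-T+T^{2/3})$, there is an $\epsilon$-separator of degree $O(T^{5/4})$ with*
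$$\ln\|F\|_1\le T^2/2+O(T^{5/4}\ln T).$$

The factor $1/r$ in Proposition 1 also has the right order.

**Proposition 3.** *Let $r\ge2$ and let $M\ge\max(r,4)$ be an integer. For $\epsilon=2^{-M/(2r)}$, there is an $\epsilon$-separator of degree at most $11Mr$ with $\|F\|_1\le2^{6M^2+1}$.*

### 3.3 Estimation

Fix an $\epsilon$-separator $F$ of degree $D$ such that
$$\|F\|_1^2\le\rho/\Lambda^2,\qquad2D\le\Lambda^2.\tag{4}$$
Set
$$\lambda=\frac n{4N},\qquad\sigma=\frac{kcB}{\sqrt\lambda},\qquad\tau=\Lambda^2\sigma,\qquad K=\frac{4\rho}{\Lambda^2}.$$
Form two disjoint subsamples with independent Poisson$(n/4)$ sizes. If these sizes add up to more than $n$, recommend every treatment. Otherwise carry out three steps for each treatment $j$.

*Screening.* Let $\hat g(x)$ be $\lambda^{-1}$ times the sum of $Z$ over the first subsample in stratum $x$. Include $j$ if $\min_i\hat g_i(x)>\tau$, and exclude it if $\min_i\hat g_i(x)<-\tau$. Call the other strata *undecided*.

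*Scoring.* In an undecided stratum, put $\theta_i(x)=1$ if $\hat g_i(x)>\tau$, and $\theta_i(x)=g_i(x)/(2\tau)$ otherwise. Substitute the coordinates of the first kind into $F$. Replace each remaining monomial $\theta_{i_1}\cdots\theta_{i_d}$ by
$$(2\tau\lambda)^{-d}\sum Z^{(l_1)}_{i_1}\cdots Z^{(l_d)}_{i_d},\tag{5}$$
where the sum is over ordered tuples of distinct observations of the second subsample in stratum $x$. Call the result $U_x$, and set $U_x=0$ in decided strata. Let $W_x$ be $U_x$ clipped to $[-K,K]$.

*Pooling.* Call $S\in\mathcal S$ *plausible* if $\sum_{x\in S'\setminus S}W_x\le3N$ for every $S'\in\mathcal S$. Start with $\hat S=\{1,\dots,N\}$. While some plausible $S$ has $|\hat S\setminus S|>\epsilon N$, replace $\hat S$ by $\hat S\cap S$. In an undecided stratum, include $j$ exactly when $x\in\hat S$.

Finally, replace any empty list by $\{1\}$.

## 4 Statistical Learning Theory

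In this section, constants depend only on $c$ and $B$ unless stated otherwise.

### 4.1 Lower Bound

Divide the strata into $V$ blocks, each of size at most $2\rho$. Let $\Phi_V$ consist of the $2^V$ rules that on each block are identically $\{1,\dots,k\}$ or identically $\{1,\dots,k-1\}$.

**Theorem 1.** *Under Assumptions 1 and 2, every class $\Phi\supseteq\Phi_V$ satisfies*
$$\mathcal R^*(\Phi)\ge\sqrt{N/n}\,\exp\{-2h-C(h^{2/3}+\ln\Lambda)\}.$$

For $V=1$, the whole optimal A-ITR is determined by one unknown bit. Nevertheless, the regret is within a factor $N^{o(1)}$ of the regression rate. The same construction applies to smooth mean outcomes.

**Corollary 1.** *Fix $k\ge3$, $p\ge1$ and $\beta>0$. In Assumption 1, let $X$ instead be uniform on $[0,1]^p$, and restrict each $\mu_j$ to a fixed $\beta$-Hölder ball of radius greater than $B$. Suppose that $\phi^*$ is known to be identically $\{1,\dots,k\}$ or identically $\{1,\dots,k-1\}$. As $n\to\infty$, the minimax regret is at least*
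$$n^{-\beta/(2\beta+p)}\exp\Big\{-\Big(\frac2{k-1}+o(1)\Big)\sqrt{\frac{p\ln n}{2\beta+p}}\Big\}.$$

### 4.2 Upper Bound

**Theorem 2.** *Under Assumptions 1 and 2, every class with $|\Phi|\le2^V$ satisfies*
$$\mathcal R^*(\Phi)\le C\Lambda^4\sqrt{N/n}\;e^{-h/9}.$$
*If $k=3$, it also satisfies*
$$\mathcal R^*(\Phi)\le C\Lambda^4\sqrt{N/n}\,\exp\{-\sqrt\Lambda+2\Lambda^{1/3}\}.$$

To compare the theorems, define the logarithmic gain $\Gamma$ by
$$\max_{|\Phi|\le2^V}\mathcal R^*(\Phi)=\sqrt{N/n}\;e^{-\Gamma}.$$

**Corollary 2.** *Under Assumptions 1 and 2, if $k=3$ then*
$$\Gamma=\sqrt\Lambda+O(\Lambda^{1/3}).$$
*For all $3\le k\le\Lambda$,*
$$\frac{\sqrt\Lambda}{9(k-1)}-C\ln\Lambda\;\le\;\Gamma\;\le\;\frac{2\sqrt\Lambda}{k-1}+C(h^{2/3}+\ln\Lambda).$$
*In particular, as $\Lambda\to\infty$, we have $\Gamma=O(\ln\Lambda)$ if and only if $k=\Omega(\sqrt\Lambda/\ln\Lambda)$.*

The corollary follows at once from the two theorems. For fixed $k\ge3$, a small class of candidates improves on regression by more than any power of $\ln\rho$, but in the worst case by less than any power of $\rho$. A simple optimal A-ITR therefore cannot by itself give the methods of Meng et al. (2020), or any others, the advantage that direct learning has with two treatments. Such an advantage needs further information about the mean outcomes.

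## 5 Conclusion

For equally likely strata, we have found the leading term of the logarithmic gain over regression with three treatments, and its order as a function of $k$. The estimator serves to show that the lower bound cannot be improved. We do not propose it for practice, since the factor $\Lambda^4$ in its guarantee outweighs the gain at realistic values of $N$.

Three questions remain. First, for $k\ge4$ the coefficient of $\sqrt\Lambda/(k-1)$ is located only between $1/9$ and $2$. Second, we have no matching upper bound for the constant in Corollary 1. Third, the pooling step searches through $\Phi$, and we have not studied its computation for large classes.

## Appendix A: Proof of Proposition 1

Constants in Appendices A and B are absolute. We begin with two variables and bounded degree.

**Lemma 1.** *Let $r=2$ and $L,D\ge1$. If $F$ is admissible, has degree at most $D$, and satisfies $\|F\|_\infty\le e^L$, then $\|F_t\|_\infty\le C^D$ for $t=\sqrt{2L}+2$.*

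*Proof.* Let $G=\overline F-2$. Then $G\le-1$ on $Q_-$ and $\|G\|_\infty\le e^L+2$. For $u,v\ge-1$, define
$$\varphi(u,v)=\mathcal N_G(-1-u,-1-v)-\ln(6C_0^D).$$
This function is convex, nonincreasing in each variable, and at most $L$.

*Step 1: if $\varphi(u,v)>0$, then $(-1-u,-1-v)$ lies in the amoeba of $G$.* Put $x=e^{-1-u}$ and $y=e^{-1-v}$. Since $\overline{F+1}=G+3$, the first inequality in (3) gives
$$\|(F+1)(x\,\cdot,y\,\cdot)\|_1\ge\|G(x\,\cdot,y\,\cdot)\|_1-3>3C_0^D.$$
By (2), $G(x,y)>0$. On the other hand, $G$ is negative at $(-x,y)$, $(x,-y)$ and $(-x,-y)$.

Suppose that $G$ has no zero on the torus. Then the winding number of $\alpha\mapsto G(xe^{i\alpha},ye^{i\gamma})$ about $0$ does not depend on $\gamma$. (It is a coordinate of the order map of Forsberg et al., 2000.) For $\gamma\in\{0,\pi\}$, the loop is symmetric under conjugation. Its winding number is then $\pi^{-1}$ times its change of argument over $0\le\alpha\le\pi$. The four signs make this number odd for $\gamma=0$ and even for $\gamma=\pi$, a contradiction.

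By monotonicity, $\varphi(u,v)>0$ now implies that the amoeba contains a rectangle of area $(1+u)(1+v)$. Hence $\{u,v\ge0:\varphi(u,v)>0\}$ is bounded.

*Step 2: comparison with an explicit function.* Let $R=2L+2$ and, for $z,u,v\ge0$, put
$$f(z)=\frac1\pi\int_{\min(z,R)}^R\sqrt{R/\zeta-1}\,d\zeta,\qquad w(u,v)=\frac L{L+1}f(uv).$$
Since $f(0)=R/2$, we have $w=L$ on both axes. The function $w$ is nonnegative, and it is $C^1$ in the open quadrant. Its gradient vanishes where $uv\ge R$. Where $0<z=uv<R$, the Hessian determinant of $f(uv)$ is
$$z^2f''^2-(f'+zf'')^2=-(zf'^2)'=\pi^{-2}.$$

Let $\Omega=\{u,v\ge0:\varphi>w\}$. This is a bounded open subset of the open quadrant, and $\varphi=w$ on its boundary. Take an affine function supporting $\varphi$ at a point of $\Omega$. Subtracting it from $w$ gives a function that is negative at that point and nonnegative on $\partial\Omega$. This function has an interior minimum. Thus every subgradient of $\varphi$ on $\Omega$ belongs to $\nabla w(\Omega)$.

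Step 1, the Passare–Rullgård theorem and the area formula give
$$\pi^{-2}\operatorname{area}(\Omega)\le\operatorname{area}(\nabla w(\Omega))\le\Big(\frac L{L+1}\Big)^2\pi^{-2}\operatorname{area}(\Omega).$$
So $\Omega$ is empty, and $\varphi(\sqrt R,\sqrt R)\le0$.

As $1+\sqrt R\le t$, inequality (3) yields $\|G_t\|_1\le6(4C_0)^D$. Finally, $\|F_t\|_1\le(D+1)^2(\|G_t\|_1+2)$. ∎

*Proof of Proposition 1.* We first show that, for a constant $C_1\ge1$ and every $1\le U\le L$,
$$\|F_{U+a+2}\|_\infty\le\exp(C_1L/U).\tag{6}$$

Let $D=\lceil L/U\rceil\le 2L/U$. By Cauchy's estimate, each homogeneous part of $F$ has supremum norm at most $e^L$. The terms of $F_U$ of degree above $D$ therefore have a sum of supremum norm at most $1$. Let $G$ be half of the sum of the other terms. Then $G$ is admissible and $\|G\|_\infty\le e^L$.

Choose two coordinates $z_i,z_j$ and fix the others in $[0,1]$. The resulting bivariate polynomial is admissible. By Lemma 1, $|G|\le C^D$ whenever $|z_i|,|z_j|\le e^{-t_0}$, where $t_0=\sqrt{2L}+2$.

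With a larger $C$, this remains true when the other coordinates form any point $\xi+\sqrt{-1}\,\eta$ of the unit polydisc. Indeed, the polynomial
$$(\alpha,\gamma)\mapsto G\big(z_i,z_j,\tfrac12\mathbf 1+\alpha(\xi-\tfrac12\mathbf 1)+\gamma\eta\big)$$
is bounded by $C^D$ on $[0,1/5]^2$. Apply (1) and evaluate at $(1,\sqrt{-1})$.

The logarithm of the maximum of $|G|$ on a polydisc is a convex function of the logarithms of its radii. The vectors $-t_0(e_i+e_j)$, averaged over all pairs, give $-(2t_0/r)\mathbf 1$. Hence $\|G_{2t_0/r}\|_\infty\le C^D$. Since $2t_0/r\le a+2$, this proves (6).

The map $F\mapsto F_t$ preserves admissibility for $t\ge0$, so we may iterate (6). Start with $L_0=L$ and set
$$a_l=\frac{2\sqrt{2L_l}}r,\qquad U_l=4C_1\max(1,a_l^{2/3}),\qquad L_{l+1}=\frac{C_1L_l}{U_l}\le\frac{L_l}4.$$
The requirement $U_l\le L_l$ holds until $L_l$ falls below an absolute constant, at which point we stop. There are $O(\ln L)$ rounds. Moreover, $a_1\le a^{2/3}$ and $a_{l+1}\le a_l/2$. The total shift $\sum_l(U_l+a_l+2)$ is therefore at most $a+C(a^{2/3}+\ln L)$. ∎

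## Appendix B: Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $M=\lceil T^{5/4}\rceil$ and $\kappa=(T/2M)^2=O(T^{-1/2})$. Let $q(z)$ be the Chebyshev polynomial of the first kind of degree $M$, evaluated at $1+2z$. It has positive coefficients, $q(0)=1$, and
$$q(\sinh^2b)=\cosh2Mb,\qquad q(-\sin^2\alpha)=\cos2M\alpha.$$

Let $H(x,y)$ be the resultant in $z$ of $xq(z)-1$ and $z^M-yz^Mq(\kappa^2/z)$, both taken with formal degree $M$. It is a real polynomial of degree at most $M$ in each variable. For $x\notin\{0,1\}$, the product formula for resultants gives
$$H(x,y)=(1-x)^M\prod_{z:\ q(z)=1/x}\big(1-y\,q(\kappa^2/z)\big),\tag{7}$$
with roots counted by multiplicity. We take $F=-2^{-M}\overline H$.

*Signs.* Let $0<|x|<1$ and $|y|\le1$. No root lies in $[-1,0]$, because $|q|\le1$ there. A root below $-1$ has $\kappa^2/z\in[-1,0]$ and contributes a nonnegative factor. So does each pair of conjugate nonreal roots. A positive root $z_0$ exists only when $x>0$. It is then unique and simple, and its factor is positive when $y\le0$. By continuity, $H\ge0$ on $Q_-$.

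Now let $0<x<1$ and $0\le y\le1$, and suppose that $H(x,y)>0$. Then $yq(\kappa^2/z_0)<1$. Every root satisfies $q(|z|)\ge|q(z)|=q(z_0)$, so $|z|\ge z_0$ and $|q(\kappa^2/z)|\le q(\kappa^2/z_0)$. Each factor of the product in (7) thus has modulus at most $2$. Hence $H\le2^M$ on $Q_+$.

It follows that $F\le0$ on $Q_-$ and $F\ge-1$ on $Q_+$.

*Norm.* Let $x,y\in(-2,-1)$. The roots are $-\sin^2\alpha_j$ for $1\le j\le M$, where
$$\frac{(j-1)\pi}{2M}\le\alpha_j\le\frac{j\pi}{2M},\qquad\alpha_1\ge\frac\pi{3M}.$$
Put $\chi(\alpha)=\operatorname{arcosh}\max(1,\kappa/\sin\alpha)$. Then $|q(-\kappa^2/\sin^2\alpha)|\le e^{2M\chi(\alpha)}$. The function $\chi$ is nonincreasing on $(0,\pi/2]$, and
$$\int_0^{\pi/2}\chi\le\frac\kappa{\sqrt{1-\kappa^2}}\int_0^1\operatorname{arcosh}(1/w)\,dw=\frac{\pi\kappa}{2\sqrt{1-\kappa^2}}.$$
We have $\chi(\alpha_1)=O(\ln M)$ and $\sum_{j\ge2}\chi(\alpha_j)\le(2M/\pi)\int\chi$. Therefore
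$$\ln|H(x,y)|\le\frac{2M^2\kappa}{\sqrt{1-\kappa^2}}+O(M\ln M)=\frac{T^2}2+O(T^{5/4}\ln T).$$
By (1), the same bound holds for $\ln\|H\|_1$, and hence for $\ln\|F\|_1$.

*Growth.* Let $x_0=1/\cosh T\le\epsilon$. The roots of $q(z)=1/x_0$ are the distinct numbers
$$z_j=\sinh^2(\sqrt\kappa\,\zeta_j),\qquad\zeta_j=1+2\pi ij/T,\qquad0\le j<M.$$
For $j\le T^{2/3}$, we can write $\kappa^2/z_j=\sinh^2b_j$ with $b_j=\sqrt\kappa\,\zeta_j^{-1}(1+O(\kappa))$. Then $\operatorname{Re}(2Mb_j)=T+O(\sqrt T)$, so
$$\epsilon\,|q(\kappa^2/z_j)|\ge\exp\{T^{2/3}-O(\sqrt T)\}.$$
By (7) and Jensen's formula, the geometric mean of $|H(x_0,y)|$ on $|y|=\epsilon$ is
$$(1-x_0)^M\prod_j\max\{1,\epsilon|q(\kappa^2/z_j)|\}\ge\exp(T^{4/3}/2).$$
Consequently $\|H(x\,\cdot,y\,\cdot)\|_1\ge\exp(T^{4/3}/2)$ for all $x,y\in[\epsilon,1]$. Apply (2) to $1-2^{-M}H$, which is nonnegative on $Q_+$. For these $x,y$ and large $T$,
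$$1+F(x,y)\ge C_0^{-2M}\big(2^{-M}e^{T^{4/3}/2}-1\big)\ge1+\epsilon^{-2}.\qquad∎$$

*Proof of Proposition 3.* We follow Beigel et al. (1995) in adding rational approximations to step functions. We let their accuracy depend on the scale, which keeps the norm bound independent of $r$. Put
$$a_l=\Big\lceil\log_9\frac{8M}l\Big\rceil,\qquad q(x)=\prod_{l=1}^M(x+2^{-l})^{2a_l}.$$
Since $M!\ge(M/e)^M$, the degree of $q$ is at most $2M(1+\log_9(8e))\le5M$. Define
$$s(x)=\frac{q(-x)}{q(x)+q(-x)},\qquad w(x)=x^{6M}\,\frac{q(x)+q(-x)}{q(1)+q(-1)}.$$

We have $0\le s\le1$ on $\mathbb R$, and $s\ge1/2$ for $x\le0$. If $1\le l\le M$ and $2^{-l}<x\le2^{1-l}$, then $|x-2^{-l}|/(x+2^{-l})\le1/3$. Hence $s(x)\le9^{-a_l}\le l/(8M)$.

The polynomial $w$ is even, with nonnegative coefficients summing to $1$. It satisfies $x^{11M}\le w(x)\le x^{6M}$ on $[0,1]$. Also $sw$ is a polynomial with $\|sw\|_1\le1$. Thus
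$$F(\theta)=\frac{2^{6M^2}}r\Big(\frac12-\sum_{i=1}^rs(\theta_i)\Big)\prod_{i=1}^rw(\theta_i)$$
has the stated degree and norm, and it is nonpositive on $Q_-$.

Let $\theta\in Q_+$. If $\prod_i\theta_i\le2^{-M}$, then $\prod_iw(\theta_i)\le2^{-6M^2}$ and $F(\theta)\ge-1$. Otherwise choose $l_i$ with $2^{-l_i}<\theta_i\le2^{1-l_i}$. Then $\sum_i(l_i-1)<M$, so each $l_i\le M$ and $\sum_il_i\le2M$. Hence $\sum_is(\theta_i)\le1/4$, and
$$F(\theta)\ge\frac{2^{6M^2}}{4r}\Big(\prod_i\theta_i\Big)^{11M}>0.$$
On $[\epsilon,1]^r$ the product is at least $2^{-M/2}$. There $F\ge2^{M^2/2}/(4M)\ge2^{M/2}\ge\epsilon^{-2}$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $L$, $t$ and $C\ge1$ be as in Proposition 1, and put $\epsilon=e^{-t}/(5C)$. There are probability measures $\pi_0$ on $Q_+$ and $\pi_1$ on $Q_-$ such that*
$$\int|\min_i\theta_i|\,d\pi_\omega\ge\epsilon\quad(\omega=0,1),\qquad\Big|\int F\,d(\pi_0-\pi_1)\Big|\le e^{-L}\|F\|_\infty$$
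*for every real polynomial $F$.*

*Proof.* The pairs satisfying the first condition form a nonempty, weakly compact, convex set. Suppose that none satisfies the second. By Sion's minimax theorem, a single polynomial with $\|F\|_\infty\le1$ has $\int F\,d(\pi_0-\pi_1)\ge e^{-L}$ for all these pairs.

Let $\theta^*=2\epsilon\mathbf 1$ and $\Delta=F(\theta^*)-F(-\theta^*)$. Take $\pi_0=(\delta_\theta+\delta_{\theta^*})/2$ and $\pi_1=(\delta_{\theta'}+\delta_{-\theta^*})/2$. This gives
$$F(\theta)-F(\theta')+\Delta\ge2e^{-L}\qquad(\theta\in Q_+,\ \theta'\in Q_-).$$
Both sets contain $0$. Thus $\Delta\ge2e^{-L}$, and $G=(F-F(0))/\Delta$ is admissible with $\|G\|_\infty\le e^L$. Proposition 1 and the Schwarz lemma give $|G(\pm\theta^*)|\le2C\epsilon e^t=2/5$. This contradicts $G(\theta^*)-G(-\theta^*)=1$. ∎

We prove the theorem and the corollary together. Let the covariate space consist of $N$ equally likely cells. Let $\psi$ be a $[0,1]$-valued function with the same distribution in every cell. For Theorem 1, the cells are the strata and $\psi\equiv1$.

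*The prior.* Set
$$L=\Lambda/2+\ln\Lambda,\qquad s=L^{-1}\sqrt{N/n},\qquad\nu=(1+B/c)/2,$$
so that $1<\nu<c\nu<B$. Draw an independent fair bit $\omega$ for each block. For each cell of that block, independently draw $\theta\sim\pi_\omega$. In this cell let
$$\mu_i(x)=\nu+s\psi(x)\theta_i\quad(i\le r),\qquad\mu_k(x)=c\nu+(2\omega-1)n^{-2}.$$
Let $Y$ take the values $1$ and $B$ with these means.

For large $\rho$, treatments $1,\dots,r$ are all near-optimal and include the best one. Moreover,
$$c\mu_{(1)}(x)-\mu_k(x)=cs\psi(x)\min_i\theta_i-(2\omega-1)n^{-2}.$$
This is positive for $\omega=0$ and negative for $\omega=1$, so $\phi^*\in\Phi_V$. Its absolute value is at least $cs\psi(x)|\min_i\theta_i|$.

*Reduction to testing.* Fix $x$. Let $\tilde P_\omega$ be the law of the sample when the bit of the block of $x$ is $\omega$, and the prior in the cell of $x$ is reweighted proportionally to $|\min_i\theta_i|$. For any estimator, the Bayes regret at $x$ is at least
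$$\tfrac12\,cs\psi(x)\,\epsilon\,\{1-\mathrm{TV}(\tilde P_0,\tilde P_1)\}.\tag{8}$$
We show that this total variation distance tends to zero uniformly as $\rho\to\infty$.

Deleting the terms $\pm n^{-2}$ changes each law by $O(1/n)$. Next replace the sample size by an independent Poisson$(2n)$ variable. The distance is nondecreasing in the sample size, so its value at $n$ is at most twice its value under Poisson sampling. Under Poisson sampling, the cells are independent given the bits, and only the block of $x$ matters.

*One cell.* Take $\theta=0$ as the reference law, and put $v=(\nu-1)(B-\nu)$ and $\theta_k=0$. One observation has likelihood ratio $1+z_\theta$, where
$$z_\theta=s\psi(X)\theta_A(Y-\nu)/v.$$
This variable has mean zero and modulus at most $Cs\le C/L$. Let $\mathcal L_\theta$ be the likelihood ratio of the whole cell, whose expected size is $2n/N$. Then
$$\mathbb E\,\mathcal L_\theta\mathcal L_{\theta'}=\exp\{b\langle\theta,\theta'\rangle/k\},\qquad b=\frac{2\,\mathbb E\psi^2}{vL^2}\to0.$$
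Write $\mathcal L^{(\omega)}=\int\mathcal L_\theta\,d\pi_\omega$. Expanding in monomials and using Lemma 2, we find
$$\mathbb E(\mathcal L^{(0)}-\mathcal L^{(1)})^2=\sum_\alpha\frac{(b/k)^{|\alpha|}}{\alpha!}\Big(\int\theta^\alpha\,d(\pi_0-\pi_1)\Big)^2\le e^be^{-2L}.$$

Taylor's theorem gives $(1+z_\theta)^{-L}\le1-Lz_\theta+CL^2s^2$. Hence $\mathbb E\mathcal L_\theta^{-L}\le\exp(CL^2s^2\cdot2n/N)\le C$. By Jensen's and Markov's inequalities, $\mathbb P(\mathcal L^{(0)}<e^{-2})\le Ce^{-2L}$. Splitting according to whether $\max_\omega\mathcal L^{(\omega)}\ge e^{-2}$, we obtain
$$\mathbb E\Big(\sqrt{\mathcal L^{(0)}}-\sqrt{\mathcal L^{(1)}}\Big)^2\le e^2\,\mathbb E(\mathcal L^{(0)}-\mathcal L^{(1)})^2+\mathbb P(\mathcal L^{(0)}<e^{-2})\le\frac C{\rho\Lambda^2}.$$

*Conclusion.* The block has at most $2\rho$ cells. Those other than the cell of $x$ together contribute squared Hellinger distance $O(\Lambda^{-2})$. In the cell of $x$, every mixture is within $\sqrt{e^b-1}$ of the reference law in total variation. So $\mathrm{TV}(\tilde P_0,\tilde P_1)\le1/2$ for large $\rho$.

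Averaging (8) over $x$ gives regret at least $cs\epsilon\,\mathbb E\psi/4$. Since $2\sqrt{2L}/r\le2h+1$, Theorem 1 follows.

For Corollary 1, take $V=1$ and divide $[0,1]^p$ into $N=M^p$ cubes, where $M=\lceil n^{1/(2\beta+p)}\rceil$. In each cube, let $\psi$ be a rescaled copy of a fixed smooth bump supported in its interior. The perturbations have Hölder norm $O(sM^\beta)=O(1/L)$, so the means lie in the Hölder ball for large $n$. Finally, $\sqrt{N/n}\asymp n^{-\beta/(2\beta+p)}$ and $\Lambda\sim p\ln n/(2\beta+p)$. ∎

## Appendix D: Proof of Theorem 2

We first show that, under (4), the estimator of Section 3.3 has expected regret at most $C\Lambda^4\sqrt{N/n}\,\epsilon$. Note that $\epsilon^{-2}\le\|F\|_1\le\sqrt K/2$, and in particular $1/\rho\le\epsilon$.

The Poisson sizes add up to more than $n$ with probability at most $2/n\le2\sqrt{N/n}/\rho$, and regret never exceeds $kcB$. We may therefore analyze the estimator with an unlimited supply of observations. The strata are then independent.

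An empty list already costs at least $c-1$, and adding a treatment costs at most $cB$. Filling empty lists thus multiplies the regret by at most a constant. It remains to bound, for each $j$, the expected average of $|m(x)|\mathbf 1\{\text{the decision on }j\text{ at }x\text{ is wrong}\}$.

*The pilot sample.* We have $|Z_i|\le kcB$ and $\lambda\ge1/4$. Also $e^u-1-u\le2u^2$ for $|u|\le2$. The compound Poisson moment generating function therefore gives $\mathbb E\exp\{\pm(\hat g_i-g_i)/\sigma\}\le e^2$. Thus
$$\xi_x=\max_i|\hat g_i(x)-g_i(x)|/\sigma\quad\text{satisfies}\quad\mathbb Ee^{\xi_x}\le2ke^2.$$
Call $x$ *good* if $\xi_x\le\Lambda^2$, and put $\zeta_x=\max(1,\xi_x/\Lambda^2)$. Since $2D\le\Lambda^2$,
$$\mathbb E\big[\zeta_x^{2D}\,\mathbf 1\{x\text{ not good}\}\big]\le\mathbb Ee^{\xi_x-\Lambda^2}\le1/\rho.\tag{9}$$

In an undecided stratum, $\max_i|\theta_i(x)|\le\zeta_x$. If the stratum is also good, then $\theta(x)$ lies in $Q_-$ when $m(x)<0$, in $Q_+$ when $m(x)\ge0$, and in $[\epsilon,1]^r$ when $m(x)\ge2\tau\epsilon$.

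*The scores.* Condition on the first subsample. By the factorial moment formula for a Poisson process, (5) is unbiased for its monomial. In its square, the two tuples can share $s$ observations in $\binom ds^2s!$ ways. Each shared observation contributes a factor of at most $\sigma^2/(2\tau)^2=1/(4\Lambda^4)$. The second moment is therefore at most
$$\sum_{s=0}^d\binom ds^2s!\,(4\Lambda^4)^{-s}\zeta_x^{2d-2s}\le\zeta_x^{2D}\exp\Big(\frac{D^2}{4\Lambda^4}\Big)\le2\zeta_x^{2D}.$$
Minkowski's inequality and (9) give the unconditional bound $\mathbb EU_x^2\le4\|F\|_1^2\le K$. Clipping changes the mean by at most $\mathbb EU_x^2/K\le1$. By (9), the event that $x$ is not good contributes at most $1$ in absolute value to $\mathbb EU_x$.

Let $I_x$ indicate that $x$ is good, undecided, and has $m(x)\ge2\tau\epsilon$. Put $W'_x=W_x-\epsilon^{-2}I_x$ and $S^*=\{x:m(x)\ge0\}\in\mathcal S$. The separator inequalities give
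$$\mathbb EW'_x\le2\quad(x\notin S^*),\qquad\mathbb EW'_x\ge-3\quad(x\in S^*).$$

The $W'_x$ are independent, with $|W'_x|\le2K$ and $\mathbb EW_x'^2\le3K$. Let $\mathcal E$ be the event that
$$\Big|\sum_{x\in S'\setminus S}(W'_x-\mathbb EW'_x)\Big|\le N\qquad\text{for all }S,S'\in\mathcal S.$$
By Bernstein's inequality,
$$\mathbb P(\mathcal E^c)\le2\cdot4^Ve^{-N/(9K)}=2\cdot4^Ve^{-V\Lambda^2/36}\le1/\rho.$$

*Pooling.* Outside $S^*$ we have $W_x=W'_x$. So on $\mathcal E$ the set $S^*$ is plausible, and the stopping rule ensures $|\hat S\setminus S^*|\le\epsilon N$. On the same event, every plausible $S$ satisfies
$$3N\ge\sum_{x\in S^*\setminus S}W_x\ge-4N+\epsilon^{-2}\sum_{x\in S^*\setminus S}I_x.$$
At most $1/\epsilon$ sets are intersected, so $\sum_{x\in S^*\setminus\hat S}I_x\le7\epsilon N$.

Good decided strata are handled correctly. Good undecided strata have $|m(x)|\le2\tau$. On $\mathcal E$, all but $8\epsilon N$ of the errors among them have $|m(x)|<2\tau\epsilon$. They therefore contribute at most $18\tau\epsilon$ on $\mathcal E$, and at most $2\tau$ otherwise. An error in a stratum that is not good has $|m(x)|\le2\tau\zeta_x$, which is controlled by (9).

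The expected regret for treatment $j$ is thus at most $18\tau\epsilon+4\tau/\rho\le22\tau\epsilon$. Summing over $j$ and using $k\le\Lambda$ proves the claim.

*Choice of separator.* For $k=3$, use Proposition 2 with $T=\sqrt\Lambda-\Lambda^{1/3}$. Then
$$2\ln\|F\|_1\le\Lambda-2\Lambda^{5/6}+O(\Lambda^{2/3}),$$
so (4) holds, and $\epsilon\le\exp(-\sqrt\Lambda+2\Lambda^{1/3})$.

For general $k$, let $M=\lfloor\sqrt\Lambda/3\rfloor$. If $r\le M$, use Proposition 3. Then $2\ln\|F\|_1\le0.93\Lambda+2$ and $D\le11M^2$, so (4) holds. For large $\Lambda$, we have $\ln(1/\epsilon)=M\ln2/(2r)\ge h/9$.

If $r>M$, then $h<3$. In this case use the regression rule that includes $j$ when $\min_i\hat g_i(x)\ge0$. Its expected regret for each treatment is at most $\sigma\max_x\mathbb E\xi_x\le\sigma\ln(2ke^2)$, which gives the stated bound. ∎
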